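\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ru}{\overline{\mathcal{R}}}
\newcommand{\Rl}{\underline{\mathcal{R}}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{A Sharp Threshold for Berger--Tung Coding of Positively Correlated Symmetric Gaussian Sources with Many Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy observations of $L$ Gaussian target signals are compressed separately and decoded jointly under a mean squared error constraint. The signals and the noises are symmetrically correlated, and the observations are assumed to be nonnegatively correlated. The lower bound of Zhou \emph{et al.} on the rate-distortion function is strengthened, and a lattice upper bound is derived. For large $L$ and bounded ratio of quantization noise to the smaller source eigenvalue, the two bounds exhibit a sharp threshold. If the correlation coefficient of the Gaussian test channel outputs stays a fixed amount below $1/2$, the Berger--Tung bound is exactly tight for every target. If it stays a fixed amount above $1/2$, this fails for some targets. For any fixed nonnegative signal and noise correlations, fixed variances and fixed distortion, the rate-distortion function is determined up to $o(1)$ as $L\to\infty$. The previous bounds left a gap of order $\log L$.
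\end{abstract}

\begin{IEEEkeywords}
Asymptotic analysis, Berger--Tung bound, distributed source coding, Fisher information, lattice code.
\end{IEEEkeywords}

\section{Introduction}

Sensors that observe the same environment produce dependent data, and since the work of Slepian and Wolf \cite{SW} it has been known that separate encoders can profit from this dependence. For lossy compression, the standard method is the quantize-and-bin scheme of Berger and Tung \cite{Berger,Tung}. With Gaussian test channels it is optimal for the Gaussian CEO problem \cite{Oohama98}, for two Gaussian sources \cite{WTV}, and under various matching conditions for more sources \cite{WCW,Oohama14}. It is not always optimal. Following K\"orner and Marton \cite{KM}, Krithivasan and Pradhan \cite{KP} showed that lattice codes can do better when a linear function is to be recovered; see \cite{Wagner,YX} for further bounds with two encoders. It is natural to ask where one behavior ends and the other begins.

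We study this question for the symmetric model of Wang, Xie, Zhang and Chen \cite{WXZC}, in which $L$ encoders observe equicorrelated Gaussian signals in equicorrelated Gaussian noise. Those authors bounded the rate-distortion function from below by a minimization program. Zhou \emph{et al.} \cite{Zhou} solved the program and compared its value with the Gaussian Berger--Tung bound. As $L\to\infty$, two gaps remain in their analysis. For positively correlated signals there can be a constant gap on an interval of distortions. For independent signals in positively correlated noise there is a gap of order $\log L$ at every distortion. Closing the gap between the bounds is posed as a problem in \cite{Zhou}.

Our main result concerns nonnegatively correlated observations. We show that a parameter which equals the smaller eigenvalue of the observation covariance in the bound of \cite{Zhou} can be increased by a factor of order $L$, provided that the quantization noise is not too large. One version is explicit and holds for every $L$. The other holds for large $L$, and a lattice scheme shows that its constant is the best possible. Both asymptotic gaps are closed as a result. In particular, for independent signals and large $L$, the Berger--Tung bound is exactly tight when the common part of the noise is below an explicit level. Above that level it is loose, and the lattice scheme is optimal up to $o(1)$.

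The converse starts from the signal-noise decomposition and the estimation-theoretic comparisons of \cite{WCW,WXZC}. We apply them along a path of side informations, most of which leave the observations conditionally dependent. This shows that a good code must behave almost like a Gaussian test channel. We then show that, below the threshold, such a code reveals the common part of the observations, whether or not the decoder needs it. This second step is in the spirit of the stability results of Eldan, Lehec and Shenfeld \cite{ELS}, and it uses the measure-preserving flow behind Hamiltonian Monte Carlo \cite{Duane}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:lower}, \ref{sec:upper} and \ref{sec:asym} contain the proofs, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
Logarithms are natural, $x^+:=\max(x,0)$, and $|\cdot|$ is the Euclidean norm. A boldface letter $\mathbf A$ denotes an $L\times n$ array with rows $A_1,\ldots,A_L\in\mathbb R^n$ and average row $\bar A$. For random vectors or arrays, $\langle A,B\rangle$ is $1/n$ times the expected sum of the entrywise products, $\|A\|^2:=\langle A,A\rangle$, and $\mmse(A|B):=\|A-\E[A|B]\|^2$. A Gaussian vector of variance $\tau$ has law $\mathcal N(0,\tau I_n)$. A random variable is called fresh if it is independent of everything introduced before it.

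\section{System Model}\label{sec:model}

Let $L\ge2$ and $\mathbf Y=\mathbf X+\mathbf Z$, where $\mathbf X$ and $\mathbf Z$ are independent and have i.i.d.\ zero-mean Gaussian columns. For $*\in\{X,Y,Z\}$, the column covariance $\Sigma_*$ has diagonal entries $\sigma_*^2$ and off-diagonal entries $\rho_*\sigma_*^2$. Encoder $\ell$ maps $Y_\ell$ to a message $M_\ell$ in a finite set $\mathcal M_\ell$. The decoder maps $M:=(M_1,\ldots,M_L)$ to an estimate $\hat{\mathbf X}$.

\begin{definition}
The pair $(R,D)$ is achievable if, for each $\epsilon>0$, some code of some length $n$ satisfies
\[
\frac1n\sum_{\ell=1}^L\log|\mathcal M_\ell|\le R+\epsilon,\qquad \frac1L\|\mathbf X-\hat{\mathbf X}\|^2\le D+\epsilon .
\]
The rate-distortion function $\R(D)$ is the infimum of such $R$.
\end{definition}

\subsection{Preliminaries}
Let $\Pi_0$ be the orthogonal projection of $\mathbb R^L$ onto the all-one vector, and let $\Pi_1:=I-\Pi_0$. Their ranks are $m_0:=1$ and $m_1:=L-1$. Put $K(x,y):=x\Pi_0+y\Pi_1$. Then $\Sigma_*=K(\lambda_*,\gamma_*)$, where
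\[
\lambda_*:=(1+(L-1)\rho_*)\sigma_*^2,\qquad \gamma_*:=(1-\rho_*)\sigma_*^2 .
\]
\emph{Throughout the paper we assume}
\begin{equation}\label{standing}
\lambda_Y\ge\gamma_Y,\qquad \gamma_X>0,\qquad D\in(d_{\min},\sigma_X^2),
\end{equation}
where $d_{\min}:=\mmse(\mathbf X|\mathbf Y)/L$. The first condition says that $\rho_Y\ge0$. Given this, the case $\gamma_X=0$ is already solved in \cite{WXZC,Zhou}.

\section{Main Results}\label{sec:main}

We begin with the known bounds. Let $\lambda_Q>0$ be the solution of
\begin{equation}\label{lq}
\lambda_X-\frac{\lambda_X^2}{\lambda_Y+\lambda_Q}+(L-1)\Big(\gamma_X-\frac{\gamma_X^2}{\gamma_Y+\lambda_Q}\Big)=LD,
\end{equation}
and define
\begin{equation}\label{bt}
\kappa:=\frac{\lambda_Y+\lambda_Q}{\gamma_Y+\lambda_Q},\qquad
\Ru(D):=\frac L2\log\Big(1+\frac{\gamma_Y}{\lambda_Q}\Big)+\frac12\log\kappa .
\end{equation}
This is the sum rate obtained from test channels that add independent Gaussian noises of variance $\lambda_Q$. We call it the Berger--Tung bound.

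\begin{theorem}[{\cite{WXZC}; \cite[Thm 1]{Zhou}}]\label{thm:bt}
$\R(D)\le\Ru(D)$.
\end{theorem}

To write the known and the new lower bounds in the same form, let $\lambda_I:=(\lambda_Y^{-1}+\lambda_Q^{-1})^{-1}$ and $\gamma_I:=(\gamma_Y^{-1}+\lambda_Q^{-1})^{-1}$. For $\theta\in[\gamma_Y,\lambda_Y]$, define
\[
\mathsf a_\theta:=\frac{\lambda_Y-\theta}{(\lambda_Y-\theta)\lambda_I+\lambda_Y\theta},\qquad
\mathsf b:=\frac{L\lambda_X^2\gamma_Y^2}{(L-1)\gamma_X^2\lambda_Y^2\gamma_I},
\]
\begin{equation}\label{Delta}
\Delta_\theta(D):=\max_{0\le x\le\lambda_Y-\lambda_I,\ \mathsf bx<L}\Big\{\frac12\log(1+\mathsf a_\theta x)+\frac L2\log\Big(1-\frac{\mathsf bx}{L}\Big)\Big\}.
\end{equation}
The objective is concave. Hence $\Delta_\theta(D)=0$ if and only if $\mathsf a_\theta\le\mathsf b$, and otherwise the maximum is attained at
\[
x=\min\Big\{\lambda_Y-\lambda_I,\ \frac{L}{L+1}\big(\mathsf b^{-1}-\mathsf a_\theta^{-1}\big)\Big\}.
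\]
Dropping the second term of \eqref{Delta} gives
\begin{equation}\label{crude}
\Delta_\theta(D)\le\frac12\log\frac{\lambda_Y+\lambda_Q}{\theta+\lambda_Q}.
\end{equation}

\begin{theorem}[{\cite{WXZC}; \cite[Thms 2 and 3]{Zhou}}]\label{thm:old}
$\R(D)\ge\Rl(D):=\Ru(D)-\Delta_{\gamma_Y}(D)$.
\end{theorem}

\begin{remark}
In \cite[Sec.~IV]{Zhou}, $\Rl(D)$ appears as the minimum of
\[
\frac12\log\frac{\lambda_Y^2}{(\lambda_Y-\gamma_Y)\alpha+\lambda_Y\gamma_Y}+\frac L2\log\frac{\gamma_Y}{\delta}
\]
over positive $\alpha,\delta$ with $\alpha\le\lambda_Y$, $\delta^{-1}\ge\alpha^{-1}+\gamma_Y^{-1}-\lambda_Y^{-1}$, and a distortion constraint equivalent to $\delta\le\gamma_I(1-\mathsf b(\alpha-\lambda_I)/L)$. If $\alpha\le\lambda_I$, the second constraint gives $\delta\le\gamma_I$, so the objective is at least $\Ru(D)$. If $\alpha\ge\lambda_I$, the second constraint follows from the third. Setting $x=\alpha-\lambda_I$ gives the form above.
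\end{remark}

Our main theorem replaces $\gamma_Y$ by a much larger value of $\theta$. Let $c_L:=(L+L^{3/2})^{1/2}$.

\begin{theorem}[Lower bound]\label{thm:lower}
For $\eta\in(0,1)$ and $\bar q>0$ there is a number $L_0(\eta,\bar q)$ with the following property. Under \eqref{standing},
\begin{equation}\label{main}
\R(D)\ge\Ru(D)-\Delta_\theta(D)
\end{equation}
for every $\theta\in[\gamma_Y,\lambda_Y]$ that satisfies one of these conditions:
\begin{enumerate}
\item $\theta\le L\gamma_Y-c_L\lambda_Q$;
\item $\theta+\lambda_Q\le(1-\eta)L(\gamma_Y+\lambda_Q)$, $\ \lambda_Q\le\bar q\gamma_Y$, and $L\ge L_0(\eta,\bar q)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:lower}.\end{IEEEproof}

Since $\mathsf a_\theta$ is strictly decreasing in $\theta$, any admissible $\theta>\gamma_Y$ strictly improves Theorem~\ref{thm:old} whenever $\Rl(D)<\Ru(D)$. If $\theta=\lambda_Y$ is admissible, then $\R(D)=\Ru(D)$.

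The next result limits how far $\theta$ can be raised.

\begin{theorem}[Upper bound]\label{thm:upper}
For $\eta>0$ there is a number $L_1(\eta)$ such that, if $L\ge L_1(\eta)$ and $\lambda_Y\ge\gamma_Y$, then for every $q>0$ the following pair is achievable:
\[
R=\frac L2\log\Big(1+\frac{\gamma_Y}q\Big)+\frac12\log\big((1+\eta)L\big),\qquad
D=\frac{\lambda_X}L+\frac{L-1}L\Big(\gamma_X-\frac{\gamma_X^2}{\gamma_Y+q}\Big).
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:upper}.\end{IEEEproof}

\begin{corollary}[Sharp threshold]\label{cor}
Assume \eqref{standing}, $\lambda_Q\le\bar q\gamma_Y$ and $L\ge\max(L_0(\eta,\bar q),L_1(\eta),(1-\eta)^{-1})$.
\begin{enumerate}
\item If $\kappa\le(1-\eta)L$, then $\R(D)=\Ru(D)$, for any $\lambda_X$ and $\gamma_X$.
\item If $\kappa>(1-\eta)L$ and $\lambda_X=0$, then
\[
\frac12\log\frac{\kappa}{(1+\eta)L}\le\Ru(D)-\R(D)\le\frac12\log\frac{\kappa}{(1-\eta)L}.
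\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take the largest $\theta$ allowed by condition 2) of Theorem~\ref{thm:lower} and use \eqref{crude}. When $\lambda_X=0$, also apply Theorem~\ref{thm:upper} with $q=\lambda_Q$.
\end{IEEEproof}

\begin{remark}
By part 2), the factor $1-\eta$ in Theorem~\ref{thm:lower} cannot be replaced by any constant larger than $1$. If $\rho_V$ is the correlation coefficient of two test channel outputs, then $\kappa=1+L\rho_V/(1-\rho_V)$. The threshold therefore lies at $\rho_V=1/2$.
\end{remark}

We turn to the asymptotic regime of \cite{Zhou}, in which $\sigma_X^2$, $\sigma_Z^2$, $\rho_X\in[0,1)$ and $\rho_Z\in[0,1]$ are fixed and $L\to\infty$. When $\rho_X=0$, $d_{\min}$ tends to $d_{\min}^\infty:=\sigma_X^2-\sigma_X^4/\gamma_Y$, and we define
\[
z:=\frac{\gamma_Y(\sigma_X^2-D)}{\sigma_X^4},\qquad \Upsilon:=\frac{\rho_Z\sigma_Z^2(\sigma_X^2-D)}{\sigma_X^4}.
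\]

\begin{theorem}[Asymptotic rate-distortion function]\label{thm:asym}
In this regime the following hold.
\begin{enumerate}
\item If $\rho_X>0$, then for all sufficiently large $L$, $\R(D)=\Ru(D)$ for all $D\in(d_{\min},\sigma_X^2)$.
\item If $\rho_X=0$, $D\in(d_{\min}^\infty,\sigma_X^2)$ is fixed, and $\Upsilon<1$, then $\R(D)=\Ru(D)$ for all sufficiently large $L$.
\item If $\rho_X=0$, $D\in(d_{\min}^\infty,\sigma_X^2)$ is fixed, and $\Upsilon\ge1$, then
\begin{align*}
\R(D)&=\Ru(D)-\frac12\log\Upsilon+o(1)\\
&=\frac L2\log\frac1{1-z}+\frac12\log L+\frac{z}{2(1-z)}+o(1).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:asym}.\end{IEEEproof}

This settles both cases of \cite[Cor.~1]{Zhou} in which the two bounds differ.

\underline{\textit{Example 1}:} Let $\rho_X=0$, $\sigma_X^2=1$, $\rho_Z=1$ and $D=1/2$, so that independent signals are observed in a common interference. Then $\gamma_Y=1$ and $\lambda_Q\le1$.
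\begin{itemize}
\item If $\sigma_Z^2=1/2$ and $L=100$, then $\Ru(D)-\Rl(D)\approx1.61$. Since $\lambda_Y=51<100-c_{100}$, condition 1) of Theorem~\ref{thm:lower} gives $\R(D)=\Ru(D)$.
\item If $\sigma_Z^2<2$, then $\R(D)=\Ru(D)$ for all large $L$.
\item If $\sigma_Z^2\ge2$, then $\Ru(D)-\R(D)\to\frac12\log(\sigma_Z^2/2)$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Scale all variables so that $\gamma_Y=1$, and write $\lambda:=\lambda_Y$ and
\[
R_\theta(q):=\frac12\log\Big(1+\frac\theta q\Big)+\frac{L-1}2\log\Big(1+\frac1q\Big).
\]
Thus $\Ru(D)=R_\lambda(\lambda_Q)$. Fix a code of length $n$, and discard message values of probability zero.

\subsection{Effective Noise Levels}

For $K=K(k_0,k_1)$ with $0\preceq K\preceq\Sigma_Y$, write $\mathbf Y=\mathbf U_K+\mathbf N_K$, where the two terms are independent and have i.i.d.\ Gaussian columns with covariances $\Sigma_Y-K$ and $K$. When $K'\preceq K$, we couple the decompositions so that $\mathbf U_K$, $\mathbf U_{K'}-\mathbf U_K$ and $\mathbf N_{K'}$ are independent. Let
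\[
F(K):=\frac1nH(M|\mathbf U_K).
\]
Then $F(0)=0$, and the sum rate is at least $F(\Sigma_Y)$.

For $K\succ0$, the probability $P_K(m|\mathbf u)$ that $M=m$ given $\mathbf U_K=\mathbf u$ is an indicator function convolved with a Gaussian density. It is therefore positive and smooth on $\mathbb R^{L\times n}$. Its score is
\[
\boldsymbol\zeta_K:=\nabla_{\mathbf u}\log P_K(M|\mathbf U_K)=K^{-1}\E[\mathbf N_K|M,\mathbf U_K].
\]
For $i=0,1$, define $q_i(K)\in(0,\infty]$ by either of the equivalent identities
\begin{equation}\label{qdef}
\|\Pi_i\boldsymbol\zeta_K\|^2=\frac{m_i}{k_i+q_i(K)},\qquad
\mmse(\Pi_i\mathbf Y|M,\mathbf U_K)=\frac{m_i}{k_i^{-1}+q_i(K)^{-1}}.
\end{equation}
Expressions involving an infinite $q_i(K)$ are read as limits. For Gaussian test channels, $q_i(K)$ would be the noise variance for all $i$ and $K$.

Suppose $K=kI$ with $0<k\le1$. Row $\ell$ of $\boldsymbol\zeta_K$ is then a function of $(U_{K,\ell},M_\ell)$. Given $\mathbf U_K$, the rows are independent with mean zero. Since $\Pi_i$ has diagonal entries $m_i/L$, it follows that
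\[
q_0(kI)=q_1(kI)=:\hat q(k).
\]

Parts (a) and (b) of the next lemma are versions of the comparisons in \cite{WCW,WXZC}. Part (c) is an additional constraint, which lets us leave the diagonal matrices.

\begin{lemma}\label{lem:basic}
Let $0\preceq K'\preceq K\preceq\Sigma_Y$, where $K=K(k_0,k_1)\succ0$ and $K'=K(k_0',k_1')$.
\begin{itemize}
\item[(a)] $\displaystyle F(K)-F(K')\ge\sum_{i=0}^1\frac{m_i}2\log\frac{k_i+q_i(K)}{k_i'+q_i(K)}$.
\item[(b)] If $K'\succ0$, then $q_i(K')\le q_i(K)$. If also $q_i(K)<\infty$, then $\mathbf V:=\mathbf U_{K'}+(k_i'+q_i(K'))\boldsymbol\zeta_{K'}$ satisfies
\[
\mmse(\Pi_i\mathbf V|M,\mathbf U_K)\le m_i\big(q_i(K)-q_i(K')\big).
\]
\item[(c)] If the diagonal entry $k$ of $K$ is at most $1$, then $q_0(K)+(L-1)q_1(K)\le L\hat q(k)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

\subsection{Integration Along a Path}

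\begin{lemma}\label{lem:path}
Let $1\le\theta\le\lambda$ and $q_1(\Sigma_Y)\le q<\infty$.
\begin{itemize}
\item[(a)] If $\theta\le L-c_Lq$, then $F(K(\theta,1))\ge R_\theta(q)$.
\item[(b)] If $\theta=(L+1)/2$, $q\le\bar q$, and $L$ is large enough in terms of $\bar q$, then
\[
F(K(\theta,1))\ge R_\theta(q)+\sqrt L\,\big(q-\hat q(1/2)\big).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $g:=(L-\theta)/(L-1)\in(0,1]$ and $r:=\min(1+\sqrt L,\theta/g)$. Consider $K=K(x,y)$ along the polygonal path
\[
(0,0)\to(rg,g)\to(\theta,g)\to(\theta,1).
\]
Apply Lemma~\ref{lem:basic}(a) to finer and finer partitions of the path. The functions $k_i+q_i(K)$ are monotone along it, so the Riemann sums converge away from the origin, and
\[
2F(K(\theta,1))\ge\int\Big(\frac{dx}{x+q_0(K)}+\frac{(L-1)\,dy}{y+q_1(K)}\Big).
\]
Put $e_i:=q-q_i(K)$ and $\epsilon(k):=q-\hat q(k)$. By Lemma~\ref{lem:basic}(b), the function $\epsilon$ is nonnegative and nonincreasing, and $0\le e_1\le\epsilon(y)$. On the first two segments the diagonal entry $k$ of $K$ is at most $1$, so Lemma~\ref{lem:basic}(c) gives
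\begin{equation}\label{e0}
e_0\ge L\epsilon(k)-(L-1)e_1 .
\end{equation}
By convexity of the reciprocal,
\begin{equation}\label{excess}
2F(K(\theta,1))-2R_\theta(q)\ge\int\Big(\frac{e_0\,dx}{(x+q)^2}+\frac{(L-1)e_1\,dy}{(y+q)^2}\Big).
\end{equation}
The third segment contributes a nonnegative amount, since $x$ is constant there.

On the first segment, $(x,y)=(rt,t)$ with $0<t\le g$, and $k=rt/\vartheta$, where $\vartheta:=Lr/(r+L-1)$. From $1\le r\le1+\sqrt L$ we get $r-1\le\vartheta\le r$. Let $f_0(t):=r/(rt+q)^2$ and $f_1(t):=1/(t+q)^2$. By \eqref{e0}, the integrand is at least
\[
Lf_0(t)\epsilon(rt/\vartheta)-(L-1)(f_0(t)-f_1(t))^+\epsilon(t).
\]
Change variables in the first term and discard the part of its range beyond $g$. The first segment then contributes at least $\int_0^gw(t)\epsilon(t)\,dt$, where
\[
w(t):=\frac{L\vartheta}{(\vartheta t+q)^2}-(L-1)(f_0(t)-f_1(t))^+ .
\]
We have $w\ge0$, because $f_0-f_1\le(r-1)/(rt+q)^2\le\vartheta/(\vartheta t+q)^2$. If $r=\theta/g$, there is no second segment and (a) follows.

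Otherwise $r=1+\sqrt L$ and $\vartheta=\sqrt L$. The difference $f_0-f_1$ is positive exactly for $t<q/\sqrt r$, so
\[
\int_0^\infty(f_0-f_1)^+dt=\frac1q-\frac2{q(1+\sqrt r)},\qquad
\int_0^gw\,dt\ge(L-1)\Big(\frac2{q(1+\sqrt r)}-\frac1{\vartheta g+q}\Big).
\]
On the second segment $e_0\ge-(L-1)\epsilon(g)$, so that segment contributes at least $-(L-1)\epsilon(g)/(\vartheta g+q)$. Since $\epsilon(t)\ge\epsilon(g)$ for $t\le g$, \eqref{excess} yields
\[
F(K(\theta,1))-R_\theta(q)\ge(L-1)\Big(\frac1{q(1+\sqrt r)}-\frac1{\sqrt L\,g+q}\Big)\epsilon(g).
\]
In (a), $Lg\ge c_Lq=\sqrt{Lr}\,q$, so the coefficient of $\epsilon(g)$ is nonnegative. In (b), $g=1/2$ and $\theta/g=L+1>r$. The coefficient is then at least a constant depending on $\bar q$ times $L^{3/4}$, and it exceeds $\sqrt L$ for large $L$.
\end{IEEEproof}

\subsection{Extension to the Threshold}

Lemma~\ref{lem:path} stops near $\theta=L$. To reach $L(1+q)$ we need a way of rotating an almost Gaussian posterior while preserving its law exactly.

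\begin{lemma}\label{lem:flow}
Let $A$ be a random vector in $\mathbb R^n$ whose conditional density $\mu(x|\mathcal C)$ given a random element $\mathcal C$ is positive, smooth, and vanishes at infinity. Suppose that
\[
\tau\nabla_x\log\mu(x|\mathcal C)=b\,v(x,\mathcal C)-x,\qquad \|\nabla_xv(A,\mathcal C)\|\le\varepsilon,
\]
where $\tau>0$ and $0<b<1$. Let $P$ be Gaussian of variance $\tau$ and independent of $(A,\mathcal C)$, and let $|c|<1$. Then there is a function $A^*$ of $(A,\mathcal C,P)$ such that $(A^*,\mathcal C)$ has the law of $(A,\mathcal C)$ and
\begin{align*}
\|v(A^*,\mathcal C)-v(A,\mathcal C)\|&\le\pi\sqrt\tau\,\varepsilon,\\
\big\|A^*-(1-c)b\,v(A,\mathcal C)-cA-\sqrt{1-c^2}\,P\big\|&\le\pi^2\sqrt\tau\,\varepsilon.
\end{align*}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flow}.\end{IEEEproof}

\begin{lemma}\label{lem:sharp}
Let $L$ be large enough in terms of $\eta$ and $\bar q$. If $q_1(\Sigma_Y)\le q\le\bar q$ and $\lambda+q\le(1-\eta)L(1+q)$, then $F(\Sigma_Y)\ge R_\lambda(q)$.
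\end{lemma}

The plan is to attach to each encoder a vector $V_\ell$ that acts as its test channel output. The decoder knows the differences of these vectors. From them it can simulate side information good enough to decode one $V_\ell$, and so it knows their average as well. That knowledge must be paid for in rate.

\begin{IEEEproof}
Put $\theta:=(L+1)/2$. If $\lambda\le\theta$, the claim follows from Lemma~\ref{lem:path}(a). Assume $\lambda>\theta$, so that
\[
s:=(\lambda-1)/L\in[1/4,(1-\eta)(1+q)].
\]
Let $\epsilon:=q-\hat q(1/2)$. Below, $C$ denotes constants that depend only on $\eta$ and $\bar q$, and $A\approx A'$ means $\|A-A'\|^2\le C\epsilon$. By Lemma~\ref{lem:path}(b), it suffices to prove
\begin{equation}\label{goal}
F(\Sigma_Y)-F(K(\theta,1))\ge\frac12\log\frac{\lambda+q}{\theta+q}-C\epsilon,
\end{equation}
since $\sqrt L\ge C$ for large $L$. A constant $\delta\in(0,1/4)$, depending only on $\eta$ and $\bar q$, is fixed in Step 1. As $(\lambda+q)/(\theta+q)\le2(1+\bar q)$, inequality \eqref{goal} is trivial if $\epsilon>\delta$. We assume $\epsilon\le\delta$.

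\textbf{Step 1 (Parameters):} The monotone function $\hat q$ increases by at most $\epsilon$ on $[1/2,1]$. Hence there is $k\in(1-2\delta,1-\delta)$ at which it is differentiable with $\hat q'(k)\le\epsilon/\delta$. Set
\[
\mathbf U:=\mathbf U_{kI},\qquad u:=k+\hat q(k),\qquad \mathbf V:=\mathbf U+u\boldsymbol\zeta_{kI}.
\]
Then $V_j=v_j(U_j,M_j)$ with $v_j$ smooth in its first argument. The vectors $U_j$ and $\bar U$ have variances $\sigma:=s+1-k$ and $\bar\sigma:=s+(1-k)/L$. Define
\[
b_1:=\frac{\bar\sigma}{\bar\sigma+u/L},\quad b_2:=\frac{\sigma}{\sigma+u},\quad b_3:=\frac{\bar\sigma}\sigma,\quad
\tau_1:=\frac{b_1u}L,\quad\tau_2:=b_2u,
\]
\[
\chi:=\frac{b_2}{b_1-b_2b_3},\qquad c:=-\chi b_3 .
\]
Note that $(1-c)b_2=\chi b_1$. Both $\sigma$ and $\bar\sigma$ are within $2\delta$ of $s$, and $u$ is within $3\delta$ of $1+q$. Thus, as $\delta\to0$ and $L\to\infty$, we have $b_1,b_3\to1$ and $\chi-s/(1+q)\to0$, uniformly in $s$ and $q$. Also, $\tau_2$ is bounded away from $0$ and $\infty$. Since $s/(1+q)\le1-\eta$, we can fix $\delta$ so that, for all large $L$,
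\begin{equation}\label{param}
0<\chi\le1-\eta/2,\qquad 2\delta\le(1-c^2)\tau_2 .
\end{equation}
This is where the value of the threshold enters.

\textbf{Step 2 (Three properties of $\mathbf V$):} All rows of $\mathbf U_I$ equal one Gaussian vector $S$ of variance $s$. Given $S$, the pairs $(U_j,M_j)$ are independent. Lemma~\ref{lem:basic}(b), with $K'=kI$ and with $K=\Sigma_Y$ and $K=I$ in turn, gives
\begin{equation}\label{two}
\sum_j\mmse(V_j-\bar V|M)\le L\epsilon,\qquad \sum_j\mmse(V_j|M_j,S)\le L\epsilon .
\end{equation}
Moreover,
\begin{equation}\label{jac}
\sum_j\|\nabla v_j(U_j,M_j)\|^2\le L\epsilon/\delta .
\end{equation}
To see this, write $\mathbf V=\mathbf v(\mathbf U,M)$. For small $d>0$, let $\mathbf U^\circ:=\mathbf U_{(k+d)I}$, and let $\mathbf U',\mathbf U''$ be obtained by adding to $\mathbf U^\circ$ two fresh arrays with i.i.d.\ $\mathcal N(0,d)$ entries. A variance is half the mean squared distance between two independent copies. So by Bayes' rule,
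\[
\mmse(\mathbf V|M,\mathbf U^\circ)=\frac1{2n}\sum_m\E\Big[|\mathbf v(\mathbf U',m)-\mathbf v(\mathbf U'',m)|^2\,\frac{P_{kI}(m|\mathbf U')P_{kI}(m|\mathbf U'')}{P_{(k+d)I}(m|\mathbf U^\circ)}\Big].
\]
By Lemma~\ref{lem:basic}(b), this is at most $L(\hat q(k+d)-\hat q(k))$. Divide by $d$ and let $d\downarrow0$. The density of $\mathbf U^\circ$ converges pointwise to that of $\mathbf U$, and Fatou's lemma gives \eqref{jac}.

By \eqref{two} and \eqref{jac}, there is an index $\ell$ such that, with $\psi(M):=\E[V_\ell-\bar V|M]$,
\begin{equation}\label{good}
V_\ell-\bar V\approx\psi(M),\qquad \mmse(V_\ell|M_\ell,S)\le C\epsilon,\qquad \|\nabla v_\ell(U_\ell,M_\ell)\|^2\le C\epsilon .
\end{equation}

\textbf{Step 3 (First rotation):} Let $\mathcal C:=(\Pi_1\mathbf U,M)$ and
\[
\bar v(x,\mathcal C):=\frac1L\sum_jv_j(x+U_j-\bar U,M_j).
\]
The conditional density $\mu(x|\mathcal C)$ of $\bar U$ is proportional to $e^{-|x|^2/(2\bar\sigma)}P_{kI}(M|\mathbf u)$, where $\mathbf u$ has rows $x+U_j-\bar U$. Therefore
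\[
\tau_1\nabla\log\mu(x|\mathcal C)=\tau_1\Big(-\frac x{\bar\sigma}+\frac Lu\big(\bar v(x,\mathcal C)-x\big)\Big)=b_1\bar v(x,\mathcal C)-x .
\]
By \eqref{jac} and convexity, $\|\nabla\bar v(\bar U,\mathcal C)\|^2\le\epsilon/\delta$. Apply Lemma~\ref{lem:flow} to $\bar U$, with $0$ in place of $c$ and a fresh Gaussian $P_1$ of variance $\tau_1$. Call the result $\bar U^*$, and put $U_j^*:=U_j-\bar U+\bar U^*$ and $V_j^*:=v_j(U_j^*,M_j)$. Then $(\mathbf U^*,M)$ has the law of $(\mathbf U,M)$, and
\[
\bar V^*\approx\bar V,\qquad \bar U^*\approx b_1\bar V+P_1 .
\]
The relations \eqref{good} hold for the starred variables too. Hence
\begin{equation}\label{first}
V_\ell^*\approx\bar V+\psi(M),\qquad b_1V_\ell^*-\bar U^*\approx b_1\psi(M)-P_1 .
\end{equation}

\textbf{Step 4 (Second rotation):} The vector $W:=\bar U^*-b_3U_\ell^*$ is Gaussian of variance $b_3(\sigma-\bar\sigma)\le2\delta$ and is independent of $(U_\ell^*,M_\ell)$, because the same is true without stars. By \eqref{param}, there is a fresh Gaussian $W'$ such that
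\[
P_2:=\frac{W'-\chi W}{\sqrt{1-c^2}}
\]
has variance $\tau_2$. This vector is independent of $(U_\ell^*,M_\ell)$. The conditional density of $U_\ell^*$ given $M_\ell$ alone has logarithmic gradient $(b_2v_\ell(x,M_\ell)-x)/\tau_2$. Apply Lemma~\ref{lem:flow} to $U_\ell^*$ given $M_\ell$, with $c$ and $P_2$. We obtain $U^\dagger$ such that $(U^\dagger,M_\ell)$ has the law of $(U_\ell,M_\ell)$ and, by \eqref{first},
\begin{align}
v_\ell(U^\dagger,M_\ell)&\approx\bar V+\psi(M),\label{second1}\\
U^\dagger&\approx\chi b_1V_\ell^*-\chi b_3U_\ell^*-\chi W+W'\nonumber\\
&=\chi(b_1V_\ell^*-\bar U^*)+W'\approx\chi\big(b_1\psi(M)-P_1\big)+W'.\label{second2}
\end{align}

\textbf{Step 5 (The messages almost determine $\bar V$):} The pair $\Xi:=(P_1,W')$ is independent of $(\mathbf U,M)$, and \eqref{second2} gives $\mmse(U^\dagger|M,\Xi)\le C\epsilon$. The vector $(\sigma/s)S-U_\ell$ is independent of $(U_\ell,M_\ell)$ and is Gaussian of variance $\sigma(1-k)/s\ge\delta$. Let $S^\dagger$ be $U^\dagger$ plus a fresh Gaussian of that variance. Then $(U^\dagger,M_\ell,S^\dagger)$ has the law of $(U_\ell,M_\ell,(\sigma/s)S)$. By \eqref{good} and \eqref{second1}, $\mmse(\bar V|M,S^\dagger)\le C\epsilon$.

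Let $B:=\bar V+N$, where $N$ is a fresh Gaussian of variance $1$. The capacity bound for the Gaussian channel gives
\begin{align}
I(\bar V;B|M)=I(\bar V;B|M,\Xi)&\le I(U^\dagger;S^\dagger|M,\Xi)+I(\bar V;B|M,\Xi,S^\dagger)\nonumber\\
&\le\frac n{2\delta}\mmse(U^\dagger|M,\Xi)+\frac n2\mmse(\bar V|M,S^\dagger)\le Cn\epsilon .\label{info}
\end{align}
By the I-MMSE formula \cite{GSV}, $I(\bar V;B|M)=\frac n2\int_0^1\mmse(\bar V|M,\sqrt t\,\bar V+N)\,dt$. The integrand is nonincreasing, so
\begin{equation}\label{mm}
\mmse(\bar V|M,B)\le C\epsilon .
\end{equation}

\textbf{Step 6 (The cost in rate):} Given $(\mathcal C,B)$, the density of $\bar U$ is proportional to $\mu(x|\mathcal C)e^{-|B-\bar v(x,\mathcal C)|^2/2}$. Its logarithmic gradient at $\bar U$ is $(\tilde V-\bar U)/\tau_1$, where
\[
\tilde V:=b_1\bar V+\tau_1\nabla\bar v(\bar U,\mathcal C)^TN\approx b_1\bar V .
\]
This gradient is integrable, so its conditional mean vanishes. Thus $\E[\bar U|M,B]=\E[\tilde V|M,B]$. The two terms of $\tilde V$ are orthogonal, and $\|\bar V\|^2=\bar\sigma+u/L$ by \eqref{qdef}. With \eqref{mm} we get
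\begin{equation}\label{energy}
\|\E[\bar U|M,B]\|^2=\|\tilde V\|^2-\mmse(\tilde V|M,B)\ge b_1\bar\sigma-C\epsilon .
\end{equation}

Let $T$ be the common row of $\mathbf U_{K(\theta,1)}$. It has variance $b_4\bar\sigma$, where $b_4:=(\lambda-\theta)/(\lambda-k)$, and $T-b_4\bar U$ is independent of $(\mathbf U,M,B)$. By \eqref{energy},
\[
\frac{\mmse(T|M,B)}{b_4\bar\sigma}\le1-b_1b_4+C\epsilon=\frac{\theta+\hat q(k)}{\lambda+\hat q(k)}+C\epsilon\le\frac{\theta+q}{\lambda+q}(1+C\epsilon).
\]
Finally,
\[
n\big(F(\Sigma_Y)-F(K(\theta,1))\big)=I(T;M)\ge I(T;M,B)-I(\bar V;B|M).
\]
The Gaussian rate-distortion bound for the first term and \eqref{info} for the second give \eqref{goal}.
\end{IEEEproof}

\subsection{Completion of the Proof}

Let $L_0(\eta,\bar q)\ge(1-\eta)^{-1}$ be large enough for Lemma~\ref{lem:sharp} to hold with $\bar q+1$ in place of $\bar q$. We first remove the restriction on $\lambda$. Suppose $L\ge L_0(\eta,\bar q)$, $q_1(\Sigma_Y)\le q\le\bar q$, $1\le\theta\le\lambda$ and $\theta+q\le(1-\eta)L(1+q)$. We claim that
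\begin{equation}\label{transfer}
F(K(\theta,1))\ge R_\theta(q).
\end{equation}
Each realization of $\mathbf U_{K(\theta,1)}$ turns the given code, by a shift, into a code for a source of covariance $K(\theta,1)$. Concatenate the codes given by many independent realizations. By the law of large numbers, the normalized message entropy of the concatenation tends to $F(K(\theta,1))$, and its parameter $q_1$ tends to $q_1(K(\theta,1))\le q$. Apply Lemma~\ref{lem:sharp} to it with any $q'\in(q,q+1)$, and let $q'\downarrow q$. This proves \eqref{transfer}.

The function $\R$ is convex, hence continuous on $(d_{\min},\sigma_X^2)$. It is therefore enough to bound the rate of codes with distortion at most $D$. Put
\[
p:=q_0(\Sigma_Y),\quad q:=q_1(\Sigma_Y),\quad \alpha:=(\lambda^{-1}+p^{-1})^{-1},\quad\beta:=(1+q^{-1})^{-1},\quad x:=\alpha-\lambda_I .
\]
Since $\mathbf X-\Sigma_X\Sigma_Y^{-1}\mathbf Y$ is independent of $\mathbf Y$,
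\[
\lambda_X^2\lambda^{-2}\alpha+(L-1)\gamma_X^2\beta\le L(D-d_{\min}).
\]
By \eqref{lq}, equality holds when $(\alpha,\beta)$ is replaced by $(\lambda_I,\gamma_I)$. Hence
\begin{equation}\label{beta}
\beta\le\gamma_I(1-\mathsf bx/L).
\end{equation}

\textbf{Case 1 ($x\le0$):} Here $\hat q(1)\le p\le\lambda_Q$. Lemma~\ref{lem:basic}(a), applied to $0\preceq I$ and to $I\preceq\Sigma_Y$, gives $F(\Sigma_Y)\ge R_\lambda(p)\ge\Ru(D)$.

\textbf{Case 2 ($x>0$):} Here $q\le\lambda_Q$ by \eqref{beta}. Define $\theta'$ by
\[
\frac{\theta'+q}{1+q}=\frac{\theta+\lambda_Q}{1+\lambda_Q},
\]
so that $1\le\theta'\le\theta$. Under condition 1), Lemma~\ref{lem:path}(a) applies to $(\theta',q)$. Under condition 2), \eqref{transfer} applies to $(\theta',q)$. In both cases
\[
F(K(\theta,1))\ge F(K(\theta',1))\ge R_{\theta'}(q)=\frac12\log\frac{\theta+\lambda_Q}{1+\lambda_Q}+\frac L2\log\frac1\beta .
\]
By Lemma~\ref{lem:basic}(a),
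\[
F(\Sigma_Y)-F(K(\theta,1))\ge\frac12\log\frac{\lambda+p}{\theta+p}=\frac12\log\frac{\lambda+\lambda_Q}{\theta+\lambda_Q}-\frac12\log(1+\mathsf a_\theta x).
\]
Adding these and using \eqref{beta},
\[
F(\Sigma_Y)\ge\Ru(D)-\frac12\log(1+\mathsf a_\theta x)-\frac L2\log\Big(1-\frac{\mathsf bx}L\Big)\ge\Ru(D)-\Delta_\theta(D).
\]
This proves Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $\mathbf V:=\mathbf Y+\mathbf Q$, where $\mathbf Q$ has fresh i.i.d.\ $\mathcal N(0,q)$ entries, and scale so that $\gamma_Y+q=1$. Since $\lambda_Y\ge\gamma_Y$, we can write $V_\ell=S+G_\ell$ with $G_1,\ldots,G_L$ independent Gaussian vectors of variance $1$. As in \cite{KP}, all encoders reduce modulo one lattice $\Lambda\subset\mathbb R^n$. We use $\tilde V_\ell:=V_\ell\bmod\Lambda$ as auxiliary variables in the Berger--Tung theorem \cite[Thm 12.1]{EK}, \cite[Lemma 1]{WXZC}, applied to blocks of $n$ symbols. It states that the sum rate $\frac1nI(\mathbf Y;\tilde{\mathbf V})$ is achievable with the distortion of any estimator based on $\tilde{\mathbf V}$.

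Decoding one difference $V_\ell-V_1$ at a time would require a lattice that tolerates noise of variance $2$. We decode all differences jointly, and variance $1$ then suffices. Let $\mathcal B(t)$ be the ball of radius $t\sqrt n$ about the origin; its volume is at most $(2\pi et^2)^{n/2}$. Limits in this section are for $n\to\infty$ with $L$ fixed.

\textbf{Step 1 (The lattice):} Choose $\varrho\in(1,2)$ and $\delta>0$ with $(\varrho+\delta)^2<1+\eta$. We construct $\Lambda$ with these properties:
\begin{itemize}
\item[(i)] its covolume is at most $e^{o(n)}(2\pi e(1+\eta))^{n/2}$;
\item[(ii)] every translate of $\mathcal B(t)$ contains at most $e^{o(n)}\max(1,t/\varrho)^n$ lattice points, uniformly in $t$;
\item[(iii)] with probability tending to $1$, $G_1+\mathcal B(\varrho)$ contains no nonzero lattice point.
\end{itemize}
We use a random Construction A lattice \cite{Loeliger} and the linear independence argument of Zyablov and Pinsker \cite{ZP}. Take a prime $p\in[n,2n]$, and let $j$ be the least integer with $\delta^np^j\ge(2\pi e(1+\eta))^{n/2}$. Let $H$ be uniform on $\mathbb F_p^{j\times n}$, and put
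\[
\Lambda:=\{\delta a:\ a\in\mathbb Z^n,\ Ha=0\bmod p\}.
\]
Its covolume is at most $\delta^np^j$, which gives (i).

Every translate of $\mathcal B(\varrho)$ lies in a translate of $\mathcal B(\varrho+\delta/2)$ centered in $\delta\mathbb Z^n$. By comparing volumes, the latter contains at most $p^je^{-c_0n}$ points $\delta a$ of $\delta\mathbb Z^n$, for a constant $c_0>0$. For large $n$, the residues $a\bmod p$ of these points are distinct.

Let $J:=\lceil\sqrt n\rceil$. Any $J$ linearly independent residues lie in the kernel of $H$ with probability $p^{-jJ}$, and there are $p^n$ centers modulo $p$. So, except with probability $p^ne^{-c_0nJ}\to0$, the lattice points of every such ball have residues spanning fewer than $J$ dimensions. Each ball then contains at most $p^J=e^{o(n)}$ lattice points. By Rogers' theorem \cite{Rogers}, for $n\ge9$ a ball of radius $t>1$ is covered by $O(n^{5/2}t^n)$ unit balls, with an absolute implied constant. This gives (ii).

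If $|G_1|\le\varrho\sqrt n$, then $G_1+\mathcal B(\varrho)$ contains the origin, so its other points in $\delta\mathbb Z^n$ have nonzero residues. One of them lies in $\Lambda$ with probability at most $e^{-c_0n}$. Markov's inequality now shows that some choice of $H$ satisfies both (ii) and (iii).

\textbf{Step 2 (Distortion):} Let $t_0:=(\varrho-1)/3$ and
\[
\Psi(\omega):=e^{2\omega}\max_{t\ge t_0}\ \max\Big(1,\frac{t^2}{\varrho^2}\Big)\Big((1+2\omega)^2-\frac{t^2}4\Big)^+ .
\]
Since $t^2(1-t^2/4)\le1$, we have $\Psi(0)\le\max(1-t_0^2/4,\varrho^{-2})<1$. Fix $\omega\in(0,t_0)$ with $\Psi(\omega)<1$.

The estimator looks for $g_1,\ldots,g_L\in\mathcal B(1+\omega)$ such that the vectors $\tilde V_\ell-g_\ell$ are all congruent modulo $\Lambda$. It outputs $\hat X_\ell:=\gamma_X(g_\ell-\bar g)$, or zero if there is no solution. With probability tending to $1$, every $G_\ell$ has norm in $[(1-\omega)\sqrt n,(1+\omega)\sqrt n]$ and has the property in (iii). We work on this event. A solution then exists, and for any solution all $G_\ell-g_\ell$ are congruent to $d:=G_1-g_1\in\mathcal B(3)$.

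Suppose that $d$ is congruent to some $d_0\in\mathcal B(2t_0)$. Then $G_\ell-g_\ell-d_0$ is a lattice point in $G_\ell+\mathcal B(\varrho)$, so it is zero. Hence $g_\ell-\bar g=V_\ell-\bar V$ for all $\ell$.

Suppose instead that $d$ is farther than $2t_0\sqrt n$ from $\Lambda$. Fix an $\omega\sqrt n$-net of $\mathcal B(3)$ with at most $(1+6/\omega)^n$ points. Some net point $d'$ is then at distance at least $t_0\sqrt n$ from $\Lambda$ and satisfies
\begin{equation}\label{false}
G_\ell\in d'+\Lambda+\mathcal B(1+2\omega)\quad\text{for all }\ell .
\end{equation}
We bound the probability of this for one $d'$ and one $\ell$. On the shell above, the density of $G_\ell$ is at most $(2\pi e)^{-n/2}e^{n\omega}$. Two translates of $\mathcal B(1+2\omega)$ whose centers are $t\sqrt n$ apart intersect inside a ball of squared radius $n((1+2\omega)^2-t^2/4)^+$. Group the points of $d'+\Lambda$ by their normalized norm $t$ into intervals of length $1/n$, and count each group by (ii). This bounds the probability by $e^{o(n)}\Psi(\omega)^{n/2}$.

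The $G_\ell$ are independent. So the probability that they all lie in the shell and satisfy \eqref{false} for some such $d'$ is at most
\[
e^{o(n)}(1+6/\omega)^n\,\Psi(\omega)^{nL/2}.
\]
This tends to zero once $L$ exceeds a number $L_1(\eta)$.

Thus $\hat{\mathbf X}=\gamma_X\Pi_1\mathbf V=\E[\mathbf X|\Pi_1\mathbf V]$ with probability tending to $1$. Since $|\hat X_\ell|=O(\sqrt n)$ always, the Cauchy--Schwarz inequality shows that the distortion tends to $\mmse(\mathbf X|\Pi_1\mathbf V)/L$, which is the stated $D$.

\textbf{Step 3 (Rate):} The array $\tilde{\mathbf V}$ is a function of $\Pi_1\mathbf V$ and $\bar V\bmod\Lambda$, and $(\Pi_1\mathbf Y,\Pi_1\mathbf V)$ is independent of $(\bar Y,\bar V)$. By (i),
\[
I(\mathbf Y;\tilde{\mathbf V})\le\frac{n(L-1)}2\log\frac1q+\frac n2\log\big(2\pi e(1+\eta)\big)-h(\bar Q\bmod\Lambda)+o(n).
\]
Let $\iota:=\lceil|\bar Q|/(\varrho\sqrt n)\rceil$. The variance $q/L$ of $\bar Q$ is less than $1$, so $\E[\iota]\to1$. By (ii),
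\[
h(\bar Q)-h(\bar Q\bmod\Lambda)=H(\bar Q\,|\,\bar Q\bmod\Lambda)\le H(\iota)+n\E[\log\iota]+o(n)=o(n).
\]
Therefore $\frac1nI(\mathbf Y;\tilde{\mathbf V})\le\frac L2\log\frac1q+\frac12\log((1+\eta)L)+o(1)$. As $1/q=1+\gamma_Y/q$, the theorem follows.

\section{Proof of Theorem~\ref{thm:asym}}\label{sec:asym}

\textbf{Case 1 ($\rho_X>0$):} Both $\lambda_X$ and $\lambda_Y$ grow linearly in $L$, and $\gamma_I\le\gamma_Y$. Hence $\mathsf b\ge b_0$ for a constant $b_0>0$ independent of $L$ and $D$. Also $\mathsf a_\theta\le\min(\lambda_I^{-1},\theta^{-1})$. Let $L$ be so large that $\lambda_Y\ge2/b_0$. If $\lambda_Q\ge2/b_0$, then $\lambda_I\ge1/b_0$ and Theorem~\ref{thm:old} is already tight. If $\lambda_Q<2/b_0$, then $\theta:=\max(\gamma_Y,1/b_0)$ satisfies condition 1) of Theorem~\ref{thm:lower} for all $L$ beyond a bound independent of $D$, and $\Delta_\theta(D)=0$.

\textbf{Case 2 ($\rho_X=0$, $\Upsilon<1$):} Now $\lambda_X=\gamma_X=\sigma_X^2$, $\lambda_Y=\gamma_Y+L\rho_Z\sigma_Z^2$ and $0<z<1$. Equation \eqref{lq} becomes
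\begin{equation}\label{lq0}
\frac1{\lambda_Y+\lambda_Q}+\frac{L-1}{\gamma_Y+\lambda_Q}=\frac{Lz}{\gamma_Y}.
\end{equation}
Thus $\gamma_Y+\lambda_Q\to\gamma_Y/z$ and $\kappa/L\to\Upsilon$. Part 1) of Corollary~\ref{cor} applies.

\textbf{Case 3 ($\rho_X=0$, $\Upsilon\ge1$):} The same limits hold. Fix $\eta\in(0,1)$, and define $\theta$ by $\theta+\lambda_Q=(1-\eta)L(\gamma_Y+\lambda_Q)$. For large $L$ it lies in $[\gamma_Y,\lambda_Y]$, so Theorem~\ref{thm:lower} and \eqref{crude} give
\[
\R(D)\ge\frac L2\log\Big(1+\frac{\gamma_Y}{\lambda_Q}\Big)+\frac12\log\big((1-\eta)L\big).
\]
In Theorem~\ref{thm:upper}, the distortion equals $D$ when $(L-1)/(\gamma_Y+q)=Lz/\gamma_Y$. Comparing with \eqref{lq0} gives $\lambda_Q-q=O(L^{-2})$. Both numbers have a positive limit, so
\[
\frac L2\log\Big(1+\frac{\gamma_Y}{\lambda_Q}\Big)+o(1)=\frac L2\log\Big(1+\frac{\gamma_Y}q\Big)=\frac L2\log\frac1{1-z}+\frac z{2(1-z)}+o(1).
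\]
Letting $\eta\downarrow0$ gives the second expression in the theorem. The first follows from \eqref{bt} and $\kappa/L\to\Upsilon$.

\section{Conclusion}\label{sec:conc}

For nonnegatively correlated observations, many encoders and bounded $\lambda_Q/\gamma_Y$, the Berger--Tung bound is tight for all targets up to the threshold $\kappa\sim L$, beyond which a common lattice can reduce the rate. This determines the rate-distortion function up to $o(1)$ in the asymptotic regime of \cite{Zhou}, and exactly in the first two cases of Theorem~\ref{thm:asym}. We have not treated negatively correlated observations or estimated $L_0$ and $L_1$. Above the threshold, our bounds do not give the exact rate for finite $L$, and they need not match when $\lambda_X$ is of order $\sqrt L$.

\appendices
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Let $\mathbf G:=\mathbf U_{K'}-\mathbf U_K$, $q_i:=q_i(K)$ and $q_i':=q_i(K')$. The array $\mathbf G-(K-K')K^{-1}\mathbf N_K$ is independent of $(\mathbf U_K,\mathbf N_K)$, and hence of $(M,\mathbf U_K)$. It follows that
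\begin{equation}\label{mart}
\E[\mathbf G|M,\mathbf U_K]=(K-K')\boldsymbol\zeta_K,\qquad \E[\boldsymbol\zeta_{K'}|M,\mathbf U_K]=\boldsymbol\zeta_K\quad(\text{if }K'\succ0).
\end{equation}
The second identity uses $\mathbf N_{K'}=\mathbf N_K-\mathbf G$ and the tower property.

(a) By \eqref{mart} and \eqref{qdef},
\[
\mmse(\Pi_i\mathbf G|M,\mathbf U_K)=m_i(k_i-k_i')\frac{k_i'+q_i}{k_i+q_i}.
\]
Also $n(F(K)-F(K'))=I(\mathbf G;M,\mathbf U_K)\ge\sum_iI(\Pi_i\mathbf G;M,\mathbf U_K)$, since the two projections are independent. Apply the Gaussian rate-distortion bound to each of them.

(b) If $q_i'=\infty$, then $q_i=\infty$ by \eqref{mart}. Suppose $q_i'<\infty$, and let $\mathbf A:=\Pi_i(\mathbf V-\mathbf U_K)$. Since $\E[\boldsymbol\zeta_{K'}|\mathbf U_K,\mathbf G]=0$,
\[
\|\mathbf A\|^2=m_i(k_i-k_i')+m_i(k_i'+q_i')=m_i(k_i+q_i').
\]
By \eqref{mart}, $\E[\mathbf A|M,\mathbf U_K]=(k_i+q_i')\Pi_i\boldsymbol\zeta_K$. Hence
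\[
0\le\mmse(\Pi_i\mathbf V|M,\mathbf U_K)=m_i(k_i+q_i')\Big(1-\frac{k_i+q_i'}{k_i+q_i}\Big),
\]
which gives both assertions.

(c) Let $\phi:=1/(k+\hat q(k))$; we may assume $\phi>0$. Define $\Gamma_\ell:=k^{-1}\E[N_{K,\ell}|M_\ell,U_{K,\ell}]$. The law of $(M_\ell,U_{K,\ell},N_{K,\ell})$ is the same for $K$ as for $kI$, so $\|\boldsymbol\Gamma\|^2=L\phi$.

The vector $\Gamma_\ell$ is a function of $(M,\mathbf U_K)$, and also a function of $(\mathbf U_K,N_{K,\ell})$. Given the latter pair, row $\ell'$ of $K^{-1}\mathbf N_K$ has mean $N_{K,\ell}/k$ if $\ell'=\ell$, and mean zero otherwise. Therefore
\[
\langle\Gamma_\ell,\zeta_{K,\ell'}\rangle=\langle\Gamma_\ell,(K^{-1}\mathbf N_K)_{\ell'}\rangle=\begin{cases}\|\Gamma_\ell\|^2,&\ell'=\ell,\\0,&\ell'\ne\ell.\end{cases}
\]
So $\langle\Pi_i\boldsymbol\Gamma,\Pi_i\boldsymbol\zeta_K\rangle=m_i\phi$, and the Cauchy--Schwarz inequality gives $\|\Pi_i\boldsymbol\Gamma\|^2\ge m_i\phi^2(k_i+q_i)$. Summing over $i$ yields $\sum_im_i(k_i+q_i)\le L(k+\hat q(k))$. Since $\sum_im_ik_i=Lk$, this is (c).

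\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Given $\mathcal C$, solve Hamilton's equations
\[
\dot x_t=p_t,\qquad \dot p_t=\tau\nabla\log\mu(x_t|\mathcal C),\qquad (x_0,p_0)=(A,P).
\]
The energy $|p|^2/(2\tau)-\log\mu(x|\mathcal C)$ is conserved and has compact sublevel sets, so the solution exists for all $t$. The flow preserves Lebesgue measure as well as the energy. Hence $(x_t,p_t,\mathcal C)$ has the law of $(A,P,\mathcal C)$ for every $t$. In particular,
\[
\Big\|\frac d{dt}v(x_t,\mathcal C)\Big\|=\|\nabla v(x_t,\mathcal C)p_t\|\le\sqrt\tau\,\varepsilon,
\]
and so $\|v(x_t,\mathcal C)-v(A,\mathcal C)\|\le\pi\sqrt\tau\,\varepsilon$ for $0\le t\le\pi$. Since $\ddot x_t+x_t=b\,v(x_t,\mathcal C)$,
\[
x_t=A\cos t+P\sin t+b\int_0^t\sin(t-t')\,v(x_{t'},\mathcal C)\,dt'.
\]
Take $A^*:=x_t$ with $t=\arccos c$. Replacing $v(x_{t'},\mathcal C)$ by $v(A,\mathcal C)$ turns the last term into $(1-c)b\,v(A,\mathcal C)$, with an error of norm at most $\pi^2\sqrt\tau\,\varepsilon$.

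\end{document}
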